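# Stability of Heat Kernel Sinkhorn Divergences: Spheres, Spheroids and Generic Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat kernel Sinkhorn divergence is a tractable substitute for the squared Wasserstein distance on a closed manifold, and has been proposed as a score for climate models on the sphere. It metrizes weak convergence, but this does not say how much a small score certifies. We study that question at fixed regularization $\varepsilon$. In the balanced case we characterize, on every closed manifold, the continuous functions whose averages are controlled by some power of the divergence. They form an algebra that does not depend on $\varepsilon$. On spheres, and on all compact symmetric spaces, the balanced divergence dominates the squared Wasserstein distance between the two measures diffused for time $\varepsilon/4$, with constant one. On $\mathbb S^2$ this time is optimal. In contrast, only constant functions are controlled on a non-round spheroid, on a closed hyperbolic surface, or for a generic metric in dimension at least two. In the unbalanced case the domination persists for reweighted measures. Without the reweighting, no power of the divergence controls even the difference of total masses on $\mathbb S^2$.

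## 1 Introduction

**Heat kernel OT.** Convolutional optimal transport (OT) runs the Sinkhorn algorithm with the heat kernel in place of the Gibbs kernel [17]. On the sphere, the convolutions can be computed with spherical harmonics [2, 8]. Houédry, Legheraba, Buecher and Courty [8] prove that the resulting cost converges to the OT cost as $\varepsilon\to0$. They also show that, on compact symmetric spaces, the associated Sinkhorn divergence is positive definite and metrizes weak convergence. They use it to rank climate models, reading a lower score as a smaller transport error, and they propose extending the method to other manifolds.

This raises a quantitative question. At the value of $\varepsilon$ that is actually used, does a small divergence bound the error in an average, a harmonic coefficient or a transport distance? On which manifolds does it do so?

**Lower bounds for Sinkhorn divergences.** The positivity theorems of Feydy et al. [5] and Séjourné et al. [16] come with a lower bound by a kernel norm. That norm is evaluated on nonlinear rescalings of the two measures. The same change of variables underlies the Riemannian geometry of Lavenant et al. [9, 10]. To obtain a statement about the measures themselves, one has to undo it. In Euclidean space, Feng [4, Theorem 6.4] bounds $W_2^2$ by the divergence up to an additive error of order $\varepsilon$, which remains when the divergence vanishes.

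We show that undoing the change of variables is a problem about products of Laplace eigenfunctions. Such products have long been studied in spectral geometry and number theory [3, 14]. To our knowledge, their role in the stability of Sinkhorn divergences has not been identified.

**Contributions.** Call a continuous function *stable* if the difference of its averages under two probability measures is bounded by a power of their balanced divergence.

- On every closed manifold, we bound the modulus of continuity of an average from above and below by one spectral approximation error. This characterizes the stable functions (Theorem 3.1 and Corollary 3.2).
- On compact symmetric spaces, we prove that the divergence dominates the unregularized transport cost between heat-smoothed measures, with no additive error. In the unbalanced case the measures are first reweighted (Theorem 3.3). On $\mathbb S^2$, the balanced inequality fails for every shorter smoothing time (Proposition 3.5).
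- We prove that only constants are stable on non-round spheroids, on closed hyperbolic surfaces, and for generic metrics in dimension at least two (Theorem 4.1). Thus an arbitrarily small flattening of the sphere destroys every Hölder bound.

## 2 Background

Let $\mathcal M$ be a closed, connected, smooth Riemannian manifold of dimension $D$, with distance $d$ and volume measure $\sigma$. Let $(e_j)$ be a real orthonormal eigenbasis, with $-\Delta e_j=\lambda_je_j$, and put $V_\Lambda=\operatorname{span}\{e_j:\lambda_j\le\Lambda\}$. We write $\mathcal H_s$ for the heat kernel and for the operator $e^{s\Delta}$. For a measure $\mu$, we identify $\mathcal H_s\mu$ with its density and write $m(\mu)$ for the total mass of $\mu$.

Throughout, $\varepsilon>0$, $\tau\in(0,\infty]$, and

$$t=\frac\varepsilon4,\qquad \theta=\frac{\tau}{\tau+\varepsilon},\qquad \langle\mu,\nu\rangle_t=\iint\mathcal H_t\,d\mu\,d\nu=\langle\mathcal H_{t/2}\mu,\mathcal H_{t/2}\nu\rangle_{L^2},$$

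with $\theta=1$ if $\tau=\infty$. For finite positive measures, $\mathrm{KL}(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu-m(\mu)+m(\nu)$, with value $+\infty$ unless $\mu\ll\nu$.

**Definition 2.1 (Heat kernel Sinkhorn divergence).** For nonzero finite positive measures $P,Q$, let

$$\mathrm{UOT}^\tau_\varepsilon(P,Q)=\inf_{\pi\ge0}\ -\varepsilon\int\log\mathcal H_t\,d\pi+\varepsilon\,\mathrm{KL}(\pi|P\otimes Q)+\tau\,\mathrm{KL}(\pi^1|P)+\tau\,\mathrm{KL}(\pi^2|Q),\tag{1}$$

where $\pi^1,\pi^2$ are the marginals of $\pi$. Set

$$\hat S^\tau_\varepsilon(P,Q)=\mathrm{UOT}^\tau_\varepsilon(P,Q)-\tfrac12\mathrm{UOT}^\tau_\varepsilon(P,P)-\tfrac12\mathrm{UOT}^\tau_\varepsilon(Q,Q)+\tfrac\varepsilon2\big(m(P)-m(Q)\big)^2 .$$

In the *balanced* case $\tau=\infty$, both measures are probabilities, the marginal penalties become constraints, and we write $\hat S_\varepsilon$.

The entropy weight in (1) is $\varepsilon$, so the Gibbs kernel is $\mathcal H_{\varepsilon/4}$. This is the kernel used in the algorithm and the positivity proof of [8], although the notation of its Section 3.1 displays the weight $\varepsilon/4$. We write $\mathrm{UOT}^\tau_{d^2}$ for the problem with cost $d^2$ and no entropic term. Thus $\mathrm{UOT}^\infty_{d^2}=W_2^2$.

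**Self-transport.** The map $f\mapsto-\varepsilon\theta\log\mathcal H_t(e^{f/\varepsilon}P)$ has a unique fixed point $f_P\in C(\mathcal M)$. For $\theta<1$ it is a contraction. For $\theta=1$ it is a contraction modulo constants, by Birkhoff's theorem, and it reverses the sign of additive constants. We set

$$A_P=e^{f_P/\varepsilon}P,\qquad \tilde P=e^{-f_P/\tau}P=(\mathcal H_tA_P)\,A_P.\tag{2}$$

In the balanced case $\tilde P=P$.

**Definition 2.2 (Stable functions).** For a real function $\varphi\in C(\mathcal M)$, let

$$\omega_\varphi(\delta)=\sup\Big\{\Big|\int\varphi\,d(P-Q)\Big|\ :\ P,Q\text{ probability measures},\ \hat S_\varepsilon(P,Q)\le\delta^2\Big\}.$$

We call $\varphi$ *stable* if there are $C,\gamma>0$ such that $\omega_\varphi(\delta)\le C\delta^\gamma$ for all $\delta>0$.

## 3 Stability of the Heat Kernel Sinkhorn Divergence

### 3.1 Theoretical framework

**The modulus of continuity.** The relevant quantity is the error made in approximating the product of $\varphi$ with a heat kernel by a band-limited function:

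$$E_\varphi(\Lambda)=\max_{y\in\mathcal M}\ \min_{F\in V_\Lambda}\ \|\varphi\,\mathcal H_t(\cdot,y)-F\|_\infty .$$

**Theorem 3.1.** *There is a constant $C=C(\mathcal M,\varepsilon)$ with the following property. Put $\delta_\Lambda=C(1+\Lambda)^{D/4}e^{-t\Lambda/2}$. For all $\varphi\in C(\mathcal M)$, $\Lambda\ge0$ and $\delta>0$,*

$$\omega_\varphi(\delta)\le C\big(E_\varphi(\Lambda)+\|\varphi\|_\infty e^{t\Lambda/2}\delta\big),\qquad \omega_\varphi(\delta_\Lambda)\ge C^{-1}E_\varphi(\Lambda)-\|\varphi\|_\infty\delta_\Lambda .$$

**The algebra of stable functions.** For $a>0$, let $\mathcal G_a=\mathcal H_aL^2$, normed by $\|\mathcal H_ah\|_{\mathcal G_a}=\|h\|_2$. Let $\mathcal G=\bigcup_{a>0}\mathcal G_a$. This is the space of functions whose coefficients are $O(e^{-c\lambda_j})$ for some $c>0$. It is invariant under $\Delta$.

**Corollary 3.2.** *A continuous function $\varphi$ is stable if and only if $\varphi\,\mathcal G\subset\mathcal G$. In particular, the stable functions form an algebra that is contained in $\mathcal G$ and does not depend on $\varepsilon$.*

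Both statements are proved in Appendix A.2.

### 3.2 Symmetric spaces

We now assume that

$$\Delta=X_1^2+\dots+X_N^2\quad\text{for some Killing fields }X_1,\dots,X_N.\tag{K}$$

On a round sphere, take the fields $x_i\partial_j-x_j\partial_i$. Condition (K) holds on every compact symmetric space, including flat tori, because there the Laplacian is a Casimir operator [7].

**Theorem 3.3.** *Assume* (K). *For every $\varepsilon>0$ and all probability measures $P,Q$,*

$$\hat S_\varepsilon(P,Q)\ \ge\ W_2^2\big(\mathcal H_{\varepsilon/4}P,\ \mathcal H_{\varepsilon/4}Q\big).\tag{3}$$

*For $\tau<\infty$ and all nonzero finite positive measures $P,Q$,*

$$\hat S^\tau_\varepsilon(P,Q)\ \ge\ \mathrm{UOT}^{\tau+\varepsilon/2}_{d^2}\big(\mathcal H_{\varepsilon/4}\tilde P,\ \mathcal H_{\varepsilon/4}\tilde Q\big).\tag{4}$$

The proof is in Appendix A.3. Its main step constructs a random reflection through the midpoint of a Brownian bridge. This replaces the fact that the sum and difference of two independent, identically distributed Gaussian vectors are independent.

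**Corollary 3.4.** *Under* (K), *all probability measures satisfy $W_2(P,Q)\le\hat S_\varepsilon(P,Q)^{1/2}+\sqrt{2D\varepsilon}$. On $\mathbb S^2$, their spherical harmonic coefficients satisfy, for every $\ell$,*

$$\sum_{|k|\le\ell}\big|\mathcal F[P-Q](\ell,k)\big|^2\le\frac{\ell(\ell+1)(2\ell+1)}{4\pi}\;e^{\varepsilon\ell(\ell+1)/2}\;\hat S_\varepsilon(P,Q).$$

The next result, proved in Appendix A.4, shows that the time in (3) cannot be reduced. It also shows that (3) forces a Clebsch–Gordan type rule on the manifold.

**Proposition 3.5.**

1. *On $\mathbb S^2$, let $0\le s<\varepsilon/4$. There is no $c>0$ such that $\hat S_\varepsilon(P,Q)\ge c\,W_2^2(\mathcal H_sP,\mathcal H_sQ)$ for all probability measures $P,Q$.*
2. *If a closed manifold satisfies* (3) *for every $\varepsilon$, then $e_ie_j\in V_{2(\lambda_i+\lambda_j)}$ for all $i,j$.*

## 4 Failure of Stability

### 4.1 Manifolds without stable functions

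Under (K), every band-limited function is stable with exponent $\gamma=1$. On the following manifolds, no nonconstant function is stable with any exponent.

**Theorem 4.1.** *In each of the following cases, for every $\varepsilon>0$, all stable functions are constant.*

1. *$\mathcal M$ is a spheroid $\{x_1^2+x_2^2+x_3^2/c^2=1\}\subset\mathbb R^3$ with $c>0$ and $c\ne1$.*
2. *$\mathcal M$ is a closed surface of curvature $-1$.*
3. *$\mathcal M$ is any closed manifold of dimension $D\ge2$, and the metric belongs to a certain residual subset of the smooth metrics, for the $C^\infty$ topology.*

For spheroids we can identify the rate that replaces the Hölder bound. A function is *zonal* if it is invariant under rotations about the axis.

**Proposition 4.2.** *Fix $\varepsilon>0$. If the metric and $\varphi$ are real-analytic, there are $C,c_1>0$ such that*

$$\omega_\varphi(\delta)\le C\exp\big(-c_1\sqrt{\log(1/\delta)}\big)\qquad(0<\delta<1).$$

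*If $\varphi$ is a nonconstant continuous zonal function on a non-round spheroid, there is $c_2>0$ such that $\omega_\varphi(\delta)\ge\exp\big(-c_2\sqrt{\log(1/\delta)}\big)$ along a sequence $\delta\to0$.*

The proofs are in Appendix A.5.

### 4.2 The unbalanced divergence on the sphere

The reweighting in (4) cannot be removed. The following statement, proved in Appendix A.6, includes $\varphi=1$, whose integral is the total mass.

**Proposition 4.3.** *Let $\mathcal M=\mathbb S^2$, $\varepsilon>0$ and $\tau<\infty$. Let $\varphi\not\equiv0$ be continuous. There are no $C,\gamma>0$ such that*

$$\Big|\int\varphi\,d(P-Q)\Big|\le C\,\hat S^\tau_\varepsilon(P,Q)^\gamma$$

*for all $P,Q$ with smooth densities between $1/2$ and $2$.*

## 5 Discussion and Future Work

In [8], the harmonic structure of the sphere makes the divergence fast to compute. Our results show that it also determines what the divergence certifies. On the round sphere, the balanced score bounds a true transport cost at resolution $\sqrt\varepsilon$. Varadhan's formula and the diagonalization of the heat operator hold on every closed manifold, so by Theorem 4.1 they do not suffice for such a guarantee.

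Two limitations should be kept in mind. First, we work with the exact heat kernel and do not treat spectral truncation. Second, the negative results concern the limit $\hat S\to0$ at fixed $\varepsilon$. We do not claim that the effect is numerically significant for the flattening of the Earth, or for the parameters used in [8].

Corollary 3.2 is an exact criterion, but we have not turned it into a geometric classification. We conjecture that a closed surface has a nonconstant stable function only if its curvature is constant and nonnegative.

## A Proofs

### A.1 Preliminaries

We use without comment that $\dim V_\Lambda$ grows polynomially in $\Lambda$, and that each $C^k$ norm of $e_j$ grows polynomially in $\lambda_j$.

For $f,g\in C(\mathcal M)$, put $I_P(f)=\tau\int(1-e^{-f/\tau})\,dP$, read as $\int f\,dP$ if $\tau=\infty$. Put $R_{f,g}=\mathcal H_t\cdot(e^{f/\varepsilon}P\otimes e^{g/\varepsilon}Q)$. Changing the reference measure in each of the three entropies shows that the objective in (1) equals

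$$\begin{aligned}&\varepsilon\,\mathrm{KL}(\pi|R_{f,g})+\tau\,\mathrm{KL}(\pi^1|e^{-f/\tau}P)+\tau\,\mathrm{KL}(\pi^2|e^{-g/\tau}Q)\\&\qquad+I_P(f)+I_Q(g)-\varepsilon\langle e^{f/\varepsilon}P,e^{g/\varepsilon}Q\rangle_t+\varepsilon\,m(P)m(Q).\end{aligned}\tag{5}$$

The second line is therefore a lower bound for $\mathrm{UOT}^\tau_\varepsilon(P,Q)$. It is attained if $R_{f,g}$ has marginals $e^{-f/\tau}P$ and $e^{-g/\tau}Q$.

**Lemma A.1.** *Let $A=A_P$, $B=A_Q$ and $R=\mathcal H_t\cdot(A\otimes B)$. Then*

$$\hat S^\tau_\varepsilon(P,Q)=\frac\varepsilon2\|A-B\|_t^2+\inf_\pi\Big\{\varepsilon\,\mathrm{KL}(\pi|R)+\tau\,\mathrm{KL}(\pi^1|\tilde P)+\tau\,\mathrm{KL}(\pi^2|\tilde Q)\Big\}.$$

*Proof.* By (2) and (5), $\mathrm{UOT}^\tau_\varepsilon(P,P)=2I_P(f_P)-\varepsilon\|A\|_t^2+\varepsilon m(P)^2$, and likewise for $Q$. Apply (5) to $(P,Q)$ with $(f,g)=(f_P,f_Q)$ and subtract. ∎

Dropping the infimum recovers the kernel norm bound of [5, 16]. The next lemma produces pairs with small divergence.

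**Lemma A.2 (Test pairs).** *Let $\mu,\mu'$ be nonzero finite positive measures. Put $Z=\langle\mu,\mu'\rangle_t$ if $\tau=\infty$, and $Z=1$ otherwise. Then*

$$P=Z^{-1}(\mathcal H_t\mu')^\theta\mu,\qquad Q=Z^{-1}(\mathcal H_t\mu)^\theta\mu'$$

*satisfy $\hat S^\tau_\varepsilon(P,Q)\le\frac{\varepsilon}{2Z}\|\mu-\mu'\|_t^2$. If $\tau=\infty$, they are probability measures and, with $\eta=\mu'-\mu$,*

$$Z(Q-P)=(\mathcal H_t\mu)\,\eta-(\mathcal H_t\eta)\,\mu.\tag{6}$$

*Proof.* The last assertions are immediate. After dividing $\mu$ and $\mu'$ by $\sqrt Z$, we may assume $Z=1$. Take $f=-\varepsilon\theta\log\mathcal H_t\mu'$ and $g=-\varepsilon\theta\log\mathcal H_t\mu$. Then $e^{f/\varepsilon}P=\mu$ and $e^{-f/\tau}P=(\mathcal H_t\mu')\mu$, and symmetrically for $Q$. Hence (5) gives

$$\mathrm{UOT}^\tau_\varepsilon(P,Q)=I_P(f)+I_Q(g)-\varepsilon\langle\mu,\mu'\rangle_t+\varepsilon m(P)m(Q).$$

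With the pair $(f,f)$, it also gives $\mathrm{UOT}^\tau_\varepsilon(P,P)\ge2I_P(f)-\varepsilon\|\mu\|_t^2+\varepsilon m(P)^2$. The analogous bound holds for $Q$. Subtracting proves the claim. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.2

In the proof of the theorem, constants depend only on $\mathcal M$ and $\varepsilon$. The kernel $\mathcal H_t$ lies between two positive constants. By Cauchy–Schwarz, $\|\mathcal H_t\eta\|_\infty\le C\|\eta\|_t$ for every signed measure $\eta$.

*Step 1: Upper bound.* Suppose that $\hat S_\varepsilon(P,Q)\le\delta^2$. Lemma A.1 gives $\|A-B\|_t\le C\delta$. Since $\|A\|_t=\|B\|_t=1$, the masses of $A$ and $B$ are bounded. With $F=\varphi\,\mathcal H_tB$, identity (2) gives

$$\int\varphi\,d(P-Q)=\int\varphi\,\mathcal H_t(A-B)\,dA+\int F\,d(A-B).$$

The first term is at most $C\|\varphi\|_\infty\delta$ in absolute value.

Let $F_\Lambda$ be a best uniform approximation of $F$ in $V_\Lambda$. The distance to $V_\Lambda$ is a seminorm and $F=\int\varphi\,\mathcal H_t(\cdot,y)\,dB(y)$. Hence $\|F-F_\Lambda\|_\infty\le CE_\varphi(\Lambda)$. Moreover $\|F_\Lambda\|_\infty\le2\|F\|_\infty$, so expanding in the eigenbasis gives

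$$\Big|\int F_\Lambda\,d(A-B)\Big|\le e^{t\Lambda/2}\|F_\Lambda\|_2\,\|A-B\|_t\le C\|\varphi\|_\infty e^{t\Lambda/2}\delta .$$

Adding the three contributions proves the upper bound.

*Step 2: Lower bound.* Write $E=E_\varphi(\Lambda)$, and let $y_0$ attain the maximum in its definition. By Hahn–Banach, there is a signed measure $\eta=\eta_+-\eta_-$ of total variation at most one that annihilates $V_\Lambda$ and satisfies

$$\int\varphi\,\mathcal H_t(\cdot,y_0)\,d\eta=E.$$

For every $y$ we then have $|\int\varphi\,\mathcal H_t(\cdot,y)\,d\eta|\le E$. Since $\eta$ annihilates constants, $m(\eta_\pm)\le1/2$.

Apply Lemma A.2 to $\mu=\delta_{y_0}+\eta_-$ and $\mu'=\delta_{y_0}+\eta_+$. The number $Z$ lies between two positive constants, and $\int\varphi\,\mathcal H_t\mu\,d\eta\ge E-E/2$. By (6),

$$\hat S_\varepsilon(P,Q)\le C\|\eta\|_t^2,\qquad \int\varphi\,d(Q-P)\ge C^{-1}E-C\|\varphi\|_\infty\|\eta\|_t .$$

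Finally, take $s=t/(1+\Lambda)$. Since $\eta$ annihilates $V_\Lambda$ and $\max\mathcal H_s\le Cs^{-D/2}$,

$$\|\eta\|_t^2\le e^{-(t-s)\Lambda}\|\eta\|_s^2\le C(1+\Lambda)^{D/2}e^{-t\Lambda}.$$

This proves Theorem 3.1. ∎

*Proof of Corollary 3.2.* By the theorem, $\varphi$ is stable if and only if $E_\varphi(\Lambda)=O(e^{-c\Lambda})$ for some $c>0$. For the "if" direction, take $\Lambda=t^{-1}\log(1/\delta)$.

Assume this decay and fix $a\in(0,c)$. The functions $\varphi\,\mathcal H_t(\cdot,y)$ are then bounded in $\mathcal G_a$. Integrating in $y$ shows that multiplication by $\varphi$ is bounded from $\mathcal G_t$ to $\mathcal G_a$. It is also bounded on $L^2$. By interpolation of weighted $\ell^2$ spaces, it maps $\mathcal G_{pt}$ to $\mathcal G_{pa}$ for all $p\in(0,1]$. Hence it preserves $\mathcal G$.

Conversely, assume $\varphi\,\mathcal G\subset\mathcal G$. The closed, convex, symmetric sets $\{F\in\mathcal G_{t/2}:\|\varphi F\|_{\mathcal G_{1/n}}\le n\}$ cover $\mathcal G_{t/2}$. By Baire's theorem, multiplication by $\varphi$ is bounded from $\mathcal G_{t/2}$ to some $\mathcal G_a$. The functions $\mathcal H_t(\cdot,y)$ are bounded in $\mathcal G_{t/2}$. Since $\mathcal G_{a/2}$ embeds in $C(\mathcal M)$, truncating an element of $\mathcal G_a$ at level $\Lambda$ leaves a uniform error of at most $Ce^{-a\Lambda/2}$ times its norm. Thus $E_\varphi(\Lambda)=O(e^{-a\Lambda/2})$. ∎

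### A.3 Proof of Theorem 3.3 and Corollary 3.4

Assume (K). Then $|\nabla u|^2=\sum_i(X_iu)^2$, so the $X_i$ span each tangent space and the isometry group is transitive. Each $X_i$ commutes with $\Delta$, whence

$$\tfrac12\Delta|\nabla u|^2-\langle\nabla u,\nabla\Delta u\rangle=\sum_i|\nabla X_iu|^2\ge0.$$

By Bochner's formula, $\mathrm{Ric}\ge0$. Under this condition, each measure $\nu=\mathcal H_t\delta_x$ satisfies $\mathrm{Ent}_\nu(h)\le t\int|\nabla h|^2/h\,d\nu$ for smooth positive $h$ [1, Theorem 5.5.2]. The Otto–Villani theorem [13] then gives, for every probability measure $\nu'$,

$$W_2^2(\nu',\mathcal H_t\delta_x)\le4t\,\mathrm{KL}(\nu'|\mathcal H_t\delta_x)=\varepsilon\,\mathrm{KL}(\nu'|\mathcal H_t\delta_x).\tag{7}$$

The next lemma concerns a Brownian bridge from $x$ to $y$. It says that the midpoint and the endpoint $y$ suffice to draw a sample from $\mathcal H_t\delta_x$, without knowing $x$.

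**Lemma A.3 (Random reflection).** *There is a Markov kernel $L(z,y;dw)$ from $\mathcal M^2$ to $\mathcal M$ such that, for all $x,y\in\mathcal M$ and $u\in C(\mathcal M)$,*

$$\int\mathcal H_{t/2}(x,z)\,\mathcal H_{t/2}(z,y)\,Lu(z,y)\,d\sigma(z)=\mathcal H_t(x,y)\,\mathcal H_tu(x).\tag{8}$$

*Proof.* On $\mathcal M^2$, put $X_i^\pm=X_i\otimes1\pm1\otimes X_i$ and $\Delta_\pm=\sum_i(X_i^\pm)^2$. These operators preserve each finite-dimensional space $V_\Lambda\otimes V_\Lambda$, and

$$\Delta_++\Delta_-=2(\Delta\otimes1+1\otimes\Delta).$$

Each $X_i^+$ commutes with the right-hand side. Hence $\Delta_+$ and $\Delta_-$ commute, and on these spaces

$$\mathcal H_t\otimes\mathcal H_t=e^{(t/2)\Delta_+}K,\qquad K=e^{(t/2)\Delta_-}.$$

The operator $e^{s(X_i^-)^2}$ is a Gaussian average along the flow of $X_i^-$. By the Lie product formula, $K$ is positive and fixes constants. It therefore extends by density to a Markov operator on $C(\mathcal M^2)$.

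Restriction to the diagonal intertwines $X_i^+$ with $X_i$. So it intertwines $e^{s\Delta_+}$ with $\mathcal H_s$. For continuous $u,v$ we obtain

$$\mathcal H_tu(x)\,\mathcal H_tv(x)=\int\mathcal H_{t/2}(x,z)\,K(u\otimes v)(z,z)\,d\sigma(z).\tag{9}$$

Also $K(1\otimes v)=1\otimes\mathcal H_{t/2}v$. Disintegration therefore gives a Markov kernel $L$ such that, for almost every $z$,

$$K(u\otimes v)(z,z)=\int\mathcal H_{t/2}(z,y)\,v(y)\,Lu(z,y)\,d\sigma(y).$$

Insert this in (9). Since $v$ is arbitrary, (8) holds for almost every $y$, for each fixed $(x,u)$.

Both sides of (8) are continuous in $(x,u)$, which ranges over a separable space. So there is a point $y=o$ at which (8) holds for all $(x,u)$. Choose a Borel family of isometries $g_y$ with $g_yo=y$. Redefine $L(z,y;\cdot)$ as the image of $L(g_y^{-1}z,o;\cdot)$ under $g_y$. Then (8) holds for every $y$. ∎

*Proof of Theorem 3.3.* We use the notation of Lemma A.1 and fix $\pi$ with $\mathrm{KL}(\pi|R)<\infty$. We claim that

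$$2\,\mathrm{KL}(\pi|R)+\|A-B\|_t^2\ \ge\ \frac2\varepsilon W_2^2(\mathcal H_t\pi^1,\mathcal H_t\pi^2)+\mathrm{KL}(\pi^1|\tilde P)+\mathrm{KL}(\pi^2|\tilde Q).\tag{10}$$

Here $W_2^2$ is the minimal transport cost between two measures of equal mass. We lift $\pi$ to Brownian bridges, as in [11], and then take conditionally independent copies, a device also used in [4].

*Step 1: Inserting the midpoint.* Extend $\pi$ and $R$ to measures $\hat\pi$ and $\hat R$ on triples $(x,z,y)$, by drawing $z$ with density

$$\frac{\mathcal H_{t/2}(x,z)\,\mathcal H_{t/2}(z,y)}{\mathcal H_t(x,y)}.$$

Then $\mathrm{KL}(\hat\pi|\hat R)=\mathrm{KL}(\pi|R)$. Put $\alpha=\mathcal H_{t/2}A$ and $a_z(dx)=\mathcal H_{t/2}(x,z)A(dx)/\alpha(z)$. Define $\beta$ and $b_z$ from $B$ in the same way. We have

$$\hat R=\alpha(z)\beta(z)\,\sigma(dz)\,a_z(dx)\,b_z(dy).$$

Disintegrate $\hat\pi=\rho(dz)\,\pi_z(dx,dy)$. The chain rule, and superadditivity of entropy relative to a product, give

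$$\mathrm{KL}(\pi|R)\ge\mathrm{KL}(\rho|\alpha\beta\sigma)+\int\big[\mathrm{KL}(\pi_z^1|a_z)+\mathrm{KL}(\pi_z^2|b_z)\big]\,d\rho(z).$$

We also have $\|A-B\|_t=\|\alpha-\beta\|_2$ and

$$2\,\mathrm{KL}(\rho|\alpha\beta\sigma)+\|\alpha-\beta\|_2^2=\mathrm{KL}(\rho|\alpha^2\sigma)+\mathrm{KL}(\rho|\beta^2\sigma).$$

So the left side of (10) is at least $\Theta_A+\Theta_B$, where

$$\Theta_A=\mathrm{KL}(\rho|\alpha^2\sigma)+2\int\mathrm{KL}(\pi_z^1|a_z)\,d\rho(z),$$

and $\Theta_B$ is defined symmetrically.

*Step 2: Doubling and reflecting.* By the chain rule, $\Theta_A=\mathrm{KL}(\Pi|\Pi_0)$ for the following measures on triples $(x,z,x')$:

$$\Pi=\rho(dz)\,\pi_z^1(dx)\,\pi_z^1(dx'),\qquad \Pi_0=A(dx)\,\mathcal H_{t/2}(x,z)\,\mathcal H_{t/2}(z,x')\,\sigma(dz)\,A(dx').$$

Draw $w$ from $L(z,x';\cdot)$ and retain only $(x,w)$. By (8) and (2), this sends $\Pi_0$ to $\tilde P(dx)\,\mathcal H_t(x,w)\,\sigma(dw)$.

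It sends $\Pi$ to a measure $\Gamma=\pi^1(dx)\,\Gamma_x(dw)$. The $(z,x')$-marginal of $\Pi$ is the $(z,x)$-marginal of $\hat\pi$. Applying (8) with the two endpoints exchanged gives

$$\int u(w)\,d\Gamma=\int Lu(z,x)\,d\hat\pi=\int\mathcal H_tu(y)\,d\pi(x,y).$$

Thus the second marginal of $\Gamma$ is $\mathcal H_t\pi^2$. Data processing, (7) and the joint convexity of $W_2^2$ now yield

$$\Theta_A\ge\mathrm{KL}(\pi^1|\tilde P)+\int\mathrm{KL}(\Gamma_x|\mathcal H_t\delta_x)\,d\pi^1(x)\ge\mathrm{KL}(\pi^1|\tilde P)+\frac1\varepsilon W_2^2(\mathcal H_t\pi^2,\mathcal H_t\pi^1).$$

Adding the corresponding bound for $\Theta_B$ proves (10).

*Step 3: Conclusion.* By Lemma A.1 and (10),

$$\hat S^\tau_\varepsilon(P,Q)\ge\inf_\pi\Big\{W_2^2(\mathcal H_t\pi^1,\mathcal H_t\pi^2)+\big(\tau+\tfrac\varepsilon2\big)\big[\mathrm{KL}(\pi^1|\tilde P)+\mathrm{KL}(\pi^2|\tilde Q)\big]\Big\}.$$

For $\tau=\infty$ this is (3). For $\tau<\infty$, use $\mathrm{KL}(\pi^1|\tilde P)\ge\mathrm{KL}(\mathcal H_t\pi^1|\mathcal H_t\tilde P)$ and the same bound for $\pi^2$. An optimal coupling of $\mathcal H_t\pi^1$ and $\mathcal H_t\pi^2$ is then a competitor for the right side of (4). ∎

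*Proof of Corollary 3.4.* Since $\mathrm{Ric}\ge0$, Laplacian comparison gives $\Delta d^2(x,\cdot)\le2D$ in the sense of distributions. Hence $W_2^2(P,\mathcal H_tP)\le2Dt$. The first claim follows from (3) and the triangle inequality.

If $-\Delta u=\lambda u$ and $s\ge0$, then

$$e^{-s\lambda}\Big|\int u\,d(P-Q)\Big|\le\mathrm{Lip}(u)\,W_2(\mathcal H_sP,\mathcal H_sQ).\tag{11}$$

By the addition theorem, a real spherical harmonic of degree $\ell$ and unit $L^2$ norm satisfies $\mathrm{Lip}(u)^2\le\ell(\ell+1)(2\ell+1)/(4\pi)$. Take $s=t$, apply (3), and maximize over $u$. ∎

### A.4 Proof of Proposition 3.5

Let $u,v,w$ be real eigenfunctions of sup norm one, with $u$ nonconstant and $\lambda_w>\max(\lambda_u,\lambda_v)$. Apply Lemma A.2 with $\tau=\infty$ to

$$\mu=(1+v/4)\,\sigma,\qquad \mu'=\mu+(w/4)\,\sigma.$$

Then $Z/\sigma(\mathcal M)\in[1/4,9/4]$ and $\hat S_\varepsilon(P,Q)\le\varepsilon e^{-t\lambda_w}$. Since $u\perp w$, formula (6) gives

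$$\int u\,d(Q-P)=\frac{e^{-t\lambda_v}-e^{-t\lambda_w}}{16Z}\int uvw\,d\sigma.$$

By (11), an inequality $\hat S_\varepsilon\ge c\,W_2^2(\mathcal H_s\cdot,\mathcal H_s\cdot)$ would imply

$$e^{-s\lambda_u}\big(e^{-t\lambda_v}-e^{-t\lambda_w}\big)\Big|\int uvw\,d\sigma\Big|\le36\,\sigma(\mathcal M)\,\mathrm{Lip}(u)\sqrt{\varepsilon/c}\;e^{-t\lambda_w/2}.\tag{12}$$

For part 1, take $u=v=\mathrm{Re}(x_1+ix_2)^\ell$ and $w=\mathrm{Re}(x_1+ix_2)^{2\ell}$. Then $\mathrm{Lip}(u)\le\ell$ and

$$\int uvw\,d\sigma=\frac\pi2\int_0^\pi\sin^{4\ell+1}\vartheta\,d\vartheta\asymp\ell^{-1/2}.$$

The two sides of (12) are $e^{-(s+t)\ell^2+O(\ell)}$ and $e^{-2t\ell^2+O(\ell)}$. Letting $\ell\to\infty$ forces $s\ge t$.

For part 2, take $s=t$ and $c=1$ in (12), and let $t\to\infty$. This gives $\int uvw\,d\sigma=0$ whenever $\lambda_w>2(\lambda_u+\lambda_v)$. For constant $u$ the same conclusion follows from orthogonality. ∎

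### A.5 Proof of Theorem 4.1 and Proposition 4.2

**Case 1: Spheroids.** Choose the eigenbasis so that it contains a basis of the zonal functions.

**Lemma A.4.** *On a non-round spheroid there is $L_0>0$ with the following property. For every nonconstant continuous zonal function $\varphi$, there is a zonal eigenfunction $\psi$, possibly constant, such that $|\langle\varphi\psi,e_j\rangle|\ge e^{-L_0\sqrt{\lambda_j}}$ for infinitely many $j$.*

*Proof.* We continue zonal functions to a complex point where the metric degenerates.

*Step 1: The degenerate point.* Put $u=x_3/c$ and $r=\sqrt{1-u^2}$. Arclength $\xi$ along a meridian satisfies

$$d\xi=\frac{\sqrt{c^2+(1-c^2)u^2}}{r}\,du.$$

On zonal functions, $\Delta=\partial_\xi^2+b\,\partial_\xi$ with $b=(\partial_\xi r)/r$.

Since $c\ne1$, the polynomial $c^2+(1-c^2)u^2$ has a simple complex zero $u_0\notin\{0,\pm1\}$. Fix a path from $0$ to $u_0$ that avoids $\pm1$ and $-u_0$. On the double cover branched at $u_0$, we can write $\xi-\xi(u_0)=v^3$, where $v$ is a holomorphic coordinate and $u-u_0=c'v^2+O(v^4)$ with $c'\ne0$. Both $r$ and $dr/du$ are nonzero at $u_0$. Therefore

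$$b=b_0v^{-1}+O(v),\qquad b_0\ne0.$$

Call a germ $F$ at $v=0$ *regular* if $\Delta^nF$ is holomorphic in $v$ for every $n\ge0$.

*Step 2: Continuation of eigenfunction expansions.* Let $e_j$ be zonal with $\lambda_j>0$. The pair $(y_1,y_2)=(\sqrt{\lambda_j}\,e_j,\ r\,\partial_\xi e_j)$ solves

$$dy_1=\sqrt{\lambda_j}\;y_2\,r^{-1}d\xi,\qquad dy_2=-\sqrt{\lambda_j}\;y_1\,r\,d\xi.$$

The forms $r^{\pm1}d\xi$ are holomorphic on a fixed finite chain of discs along the path, the last being a disc around $v=0$. So $e_j$ continues along this chain. After shrinking the discs slightly, Grönwall's inequality bounds it there by $Ce^{L_1\sqrt{\lambda_j}}$, with $C$ and $L_1$ independent of $j$.

Put $L_0=L_1+1$. If a zonal function has coefficients $O(e^{-L_0\sqrt{\lambda_j}})$, then its expansion and those of all its iterated Laplacians converge uniformly on the chain. It therefore continues to a regular germ. Continuation is injective and respects products.

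*Step 3: The form of a regular germ.* We claim that every nonzero regular germ is a scalar multiple of

$$v^{3k}\big(1-b_0\kappa_kv^2+O(v^3)\big)\tag{13}$$

for some integer $k\ge0$, where

$$\kappa_0=0,\qquad\kappa_1=\frac9{10},\qquad\kappa_k=\frac{k+k(k-1)\kappa_{k-2}}{(k+\frac23)(k-\frac13)}\quad(k\ge2).$$

Indeed,

$$\Delta v^n=\frac{n(n-3)}9\,v^{n-6}+\frac{b_0n}3\,v^{n-4}+O(v^{n-2}).$$

So $\Delta$ lowers the order of a germ by exactly six, unless that order is $0$ or $3$. The order of a regular germ is thus a multiple of three. For $F=v^{3k}(1+a_1v+a_2v^2+O(v^3))$ we get

$$\Delta F=v^{3k-6}\Big[k(k-1)+a_1(k+\tfrac13)(k-\tfrac23)\,v+\big(a_2(k+\tfrac23)(k-\tfrac13)+b_0k\big)v^2+O(v^3)\Big].$$

For $k=0,1$, the three displayed coefficients multiply negative powers of $v$ and must vanish. For $k\ge2$, compare with (13) for the regular germ $\Delta F$. Induction gives $a_1=0$ and $a_2=-b_0\kappa_k$, as claimed.

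Clearly $\kappa_k>0$ for $k\ge1$. The recursion can be rewritten as

$$\kappa_k-\tfrac34=\frac{k(k-1)(\kappa_{k-2}-\frac34)+\frac16}{(k+\frac23)(k-\frac13)}.$$

The denominator is at least $k^2$. Hence $|\kappa_k-\frac34|\le(1-\frac1k)|\kappa_{k-2}-\frac34|+\frac1{6k^2}$, and so $\kappa_k\to\frac34$.

*Step 4: Conclusion.* Suppose that the lemma fails for $\varphi$. By Step 2, $\varphi\psi$ continues to a regular germ for every $\psi$ in the complex span of the zonal eigenfunctions. Taking $\psi=1$ shows that $F=\varphi-\varphi|_{v=0}$ is a nonzero regular germ, of order $3k$ with $k\ge1$.

This span is infinite-dimensional, so it contains nonzero germs $\psi$ of arbitrarily large order $3l$. Applying (13) to $F$, $\psi$ and $F\psi$ gives $\kappa_{k+l}=\kappa_k+\kappa_l$. Letting $l\to\infty$ yields $\kappa_k=0$, a contradiction. ∎

By Lemma A.4 and Corollary 3.2, stable zonal functions are constant. Now let $\varphi$ be any stable function, and let $T_\vartheta$ be the rotation by the angle $\vartheta$ about the axis. Since $\omega_{\varphi\circ T_\vartheta}=\omega_\varphi$, the real and imaginary parts of

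$$\varphi_n=\frac1{2\pi}\int_0^{2\pi}e^{-in\vartheta}\,\varphi\circ T_\vartheta\,d\vartheta$$

are stable. Stable functions form an algebra, so $\varphi_0$ and every $|\varphi_n|^2$ are stable and zonal. They are therefore constant. For $n\ne0$, the function $\varphi_n$ vanishes at the poles, hence everywhere. Thus $\varphi$ is constant.

**Case 2: Hyperbolic surfaces.** By Corollary 3.2, it suffices to show that a real function $F$ with $F,F^2\in\mathcal G$ is constant. We use the logarithmic blow-up of complexified spherical functions, which is central to [3, 14].

Let $U_r$ be the unitary group of the geodesic flow on $L^2$ of the unit tangent bundle, with normalized Liouville measure. For real $F=\sum_jF_je_j\in\mathcal G$, put $c_F(r)=\langle U_rF,F\rangle$. The mean of $e_j$ over a geodesic circle of radius $r$ is its value at the center times the spherical function ${}_2F_1(a,1-a;1;x)$, where $a(1-a)=\lambda_j$ and $x=-\sinh^2(r/2)$. For small $r$ this gives

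$$c_F(r)=\frac1{\sigma(\mathcal M)}\sum_jF_j^2\Big(1+\sum_{n\ge1}q_n(\lambda_j)\,x^n\Big),\qquad q_n(\lambda)=\frac\lambda n\prod_{k=1}^{n-1}\Big(1+\frac\lambda{k(k+1)}\Big).$$

We have $\lambda/n\le q_n(\lambda)\le\lambda e^{\pi\sqrt\lambda}/n$. So the series converges for $|x|<1$, and it continues $c_F$ along the segment $i(-\pi,\pi)$. Put $h(\vartheta)=-\log\cos^2(\vartheta/2)$. As $\vartheta\uparrow\pi$,

$$c_F(i\vartheta)=O(h(\vartheta)),\qquad c_F(i\vartheta)\ge\frac{\|\nabla F\|_2^2}{\sigma(\mathcal M)}\,h(\vartheta).\tag{14}$$

The function $c_F$ is the Fourier transform of the spectral measure of $F$ for the group $U$. If the Fourier transform of a positive measure continues analytically along $i(-\pi,\pi)$, then that measure has exponential moments of every order less than $\pi$ [12, Theorem 7.1.1]. Hence $z\mapsto U_zF$ extends holomorphically to $|\mathrm{Im}\,z|<\pi/2$, with values in $L^2$, and $\|U_{i\vartheta/2}F\|_2^2=c_F(i\vartheta)$.

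If also $F^2\in\mathcal G$, then $U_z(F^2)=(U_zF)^2$ on this strip, by analytic continuation in $L^1$. Therefore

$$c_{F^2}(i\vartheta)=\|U_{i\vartheta/2}F\|_4^4\ge c_F(i\vartheta)^2.$$

Since $h(\vartheta)\to\infty$, the bounds (14) for $F$ and $F^2$ force $\nabla F=0$.

**Case 3: Generic metrics.** If $\varphi$ is stable, Corollary 3.2 shows that $\varphi$ and

$$|\nabla\varphi|^2=\tfrac12\Delta(\varphi^2)-\varphi\,\Delta\varphi$$

both lie in $\mathcal G$. Every $F\in\mathcal G_a$ satisfies $\|\Delta^jF\|_2\le j!\,a^{-j}\|F\|_{\mathcal G_a}$.

Let $\mathcal B_n$ be the set of metrics $g$ that admit a smooth function $\varphi$, of mean zero and unit $L^2$ norm, such that

$$\|\Delta_g^j\varphi\|_2+\big\|\Delta_g^j|\nabla\varphi|_g^2\big\|_2\le n^{j+1}j!\qquad\text{for all }j\ge0.\tag{15}$$

Every metric with a nonconstant stable function lies in some $\mathcal B_n$. It suffices to prove that each $\mathcal B_n$ is closed and has empty interior.

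If metrics in $\mathcal B_n$ converge smoothly, the corresponding functions are bounded in every Sobolev space. A subsequence converges smoothly, and its limit satisfies (15) and the normalization. So $\mathcal B_n$ is closed.

Suppose that $g$ is an interior point. For some $k\ge2$, the set $\mathcal B_n$ then contains all smooth metrics that are close enough to $g$ in $C^k$. Fix a Morse function $h$ and put

$$u_N=N^{-k-3/4}\sin(Nh),\qquad g_N=e^{2u_N}g.$$

Then $u_N\to0$ in $C^{k,1/2}$, while its $C^{k+1}$ norm tends to infinity on every ball. For large $N$ we have $g_N\in\mathcal B_n$. Let $\varphi_N$ be a corresponding function. With derivatives taken in the metric $g$, put

$$\psi_N=\Delta_{g_N}\varphi_N=e^{-2u_N}\big(\Delta\varphi_N+(D-2)\langle\nabla u_N,\nabla\varphi_N\rangle\big),\qquad G_N=e^{-2u_N}|\nabla\varphi_N|^2.$$

By (15), each iterated $g_N$-Laplacian of $\varphi_N$, $\psi_N$ and $G_N$ is bounded in $L^2$, uniformly in $N$. The coefficients of $\Delta_{g_N}$ are bounded in $C^{k-1,1/2}$. Iterating the $L^p$ estimates and then the Schauder estimates [6, Chapters 6 and 9] shows that $\varphi_N$, $\psi_N$ and $G_N$ are bounded in $C^{k+1,1/2}$.

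Along a subsequence, $\varphi_N$ converges in $C^1$ to a nonconstant function. So $|\nabla\varphi_N|$ and $G_N$ are bounded below on some fixed ball. On that ball,

$$u_N=\log|\nabla\varphi_N|-\tfrac12\log G_N.\tag{16}$$

Substituting (16) into the formula for $\psi_N$ eliminates $u_N$:

$$\Delta\varphi_N+(D-2)\frac{\nabla^2\varphi_N(\nabla\varphi_N,\nabla\varphi_N)}{|\nabla\varphi_N|^2}=\frac{|\nabla\varphi_N|^2\,\psi_N}{G_N}+\frac{D-2}2\,\frac{\langle\nabla G_N,\nabla\varphi_N\rangle}{G_N}.$$

As a linear equation in $\nabla^2\varphi_N$, this is uniformly elliptic because $D\ge2$. Its coefficients and its right side are bounded in $C^{k,1/2}$. By the interior Schauder estimate, $\varphi_N$ is bounded in $C^{k+2,1/2}$ on a smaller ball. Then (16) bounds $u_N$ in $C^{k+1,1/2}$ on that ball, a contradiction. This completes the proof of Theorem 4.1. ∎

*Proof of Proposition 4.2.* On a closed analytic Riemannian manifold, a function is analytic if and only if its coefficients are $O(e^{-c\sqrt{\lambda_j}})$ for some $c>0$ [15]. Apply this on $\mathcal M^2$, first to $\mathcal H_t(x,y)$ and then to $\varphi(x)\mathcal H_t(x,y)$. It gives $E_\varphi(\Lambda)=O(e^{-c\sqrt\Lambda})$ for some $c>0$. Theorem 3.1 with $\Lambda=t^{-1}\log(1/\delta)$ yields the upper bound.

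For the lower bound, take $\psi$ from Lemma A.4. It is a constant multiple of $\int\mathcal H_t(\cdot,y)\psi(y)\,d\sigma(y)$. Hence, for infinitely many $j$,

$$E_\varphi(\lambda_j-1)\ge c\,|\langle\varphi\psi,e_j\rangle|\ge c\,e^{-L_0\sqrt{\lambda_j}},$$

with $c>0$ independent of $j$. Apply the lower bound of Theorem 3.1 with $\Lambda=\lambda_j-1$. The term $\|\varphi\|_\infty\delta_\Lambda$ is negligible, and $\log(1/\delta_\Lambda)\sim t\Lambda/2$. ∎

### A.6 Proof of Proposition 4.3

Suppose that such a bound holds. Choose a great circle on which $\varphi\not\equiv0$, parametrized by arclength $\vartheta$. Let $h$ be a linear function with $|h|\le1$ on $\mathbb S^2$ that restricts to $\cos\vartheta$ on this circle. For $a\in\{0,1/8\}$, apply Lemma A.2 to

$$\mu=(1+ah)\,\sigma,\qquad\mu'=\mu+b_je_j\,\sigma,\qquad b_j=\frac1{8\|e_j\|_\infty}.$$

The resulting measures $P,Q$ have smooth densities in $[1/2,2]$. Moreover,

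$$\hat S^\tau_\varepsilon(P,Q)=O(e^{-t\lambda_j}),\qquad\int\varphi\,d(Q-P)=b_j\big\langle\varphi\,(1+ae^{-2t}h)^\theta,e_j\big\rangle+O(e^{-t\lambda_j}).$$

Since $1/b_j$ grows polynomially, the assumed bound gives $\varphi\,(1+ae^{-2t}h)^\theta\in\mathcal G$ for both values of $a$.

A spherical harmonic of degree $\ell$ restricts to a trigonometric polynomial of degree at most $\ell$ on the circle. So every element of $\mathcal G$ restricts to an entire function of $\vartheta$. Taking the quotient of the two functions above shows that $(1+a'\cos\vartheta)^\theta$, with $a'=e^{-2t}/8$, extends meromorphically to $\mathbb C$.

The function $1+a'\cos\vartheta$ has simple complex zeros. At each of them, the logarithmic derivative of this extension has residue $\theta\in(0,1)$. The logarithmic derivative of a meromorphic function has integer residues, a contradiction. ∎
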